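# Recurrence, Strong Convergence, and Attainable Rates for Time-Invariant Iterations of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We place countably many nonexpansive mappings with a common fixed point in a Hilbert space at the states of a Markov chain, and iterate them with the transition probabilities as constant weights. The $W$-mapping corresponds to one such chain. Under mild connectivity conditions, the iteration can miss the solution set if the chain is transient. It converges weakly, but not always strongly, if the chain is positive recurrent. If the chain is null recurrent and the states carrying the mappings satisfy a tightness condition, which is automatic for finitely many states, it converges strongly to the nearest common fixed point. For a single mapping we also determine the attainable rates. Let $\varphi\ge1$ be nondecreasing with $\varphi(n)=O(n)$. A time-invariant linear method with one evaluation per step and unbounded memory can guarantee the residual $O(\varphi(n)/n)$ if and only if $\sum 1/(n\varphi(n))<\infty$.

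## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection, and $F(S)$ is the fixed point set of $S$. Monotone equilibrium problems and inverse strongly monotone variational inequalities can be written as fixed point problems for nonexpansive mappings. The basic task is therefore to approximate, in norm if possible, a point of $\mathcal F=\bigcap_kF(S_k)\neq\emptyset$ for a countable nonexpansive family.

For one mapping $T$, the best known case of the method of Mann [1] is
$$y_{n+1}=(1-\lambda)y_n+\lambda Ty_n,\qquad 0<\lambda<1. \tag{1}$$
It converges weakly, and Genel and Lindenstrauss [2] showed that it need not converge strongly. Its residual $\|y_n-Ty_n\|$ has worst-case order $n^{-1/2}$ [3–5]. Halpern [6] proposed the scheme
$$y_{n+1}=\alpha_nu+(1-\alpha_n)Ty_n. \tag{2}$$
For $\alpha_n$ of the form $c/(n+2)$, with $c=1$ or $2$, it converges strongly to $P_{F(T)}u$ [7]. It attains the residual order $1/n$ [8], which is optimal [9].

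For an infinite family, Shimoji and Takahashi [10] used the $W$-mappings
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}, \tag{3}$$
where $0<\lambda_k\le\bar\lambda<1$, and their pointwise limits $U_k$ and $W=U_1$. Zhou, Cao, and Wang [11] studied the strong convergence of
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_n\rho_n. \tag{4}$$
Here $f$ is a contraction, $A$ is strongly positive, $\rho_n$ comes from $x_n$ by equilibrium and projection steps, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

Both (2) and (4) improve on (1) through coefficients that change with $n$. We ask whether this is necessary. Which schemes with constant coefficients converge strongly, and how fast can such schemes be?

The $W$-mapping suggests the setting. If $x_0=Wx_0$ and $x_k=S_kU_{k+1}x_0$, then, with $S_0=I$,
$$x_k=S_k\big(\lambda_{k+1}x_{k+1}+(1-\lambda_{k+1})x_0\big),\qquad k\ge0. \tag{5}$$
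These weights define a Markov chain that moves from $k$ to $k+1$ or back to $0$. For any stochastic matrix $Q=(q_{ij})$ on a countable set $V$, we consider
$$x_i^0=u\in C,\qquad y_i^n=\sum_{j\in V}q_{ij}x_j^n,\qquad x_i^{n+1}=S_iy_i^n. \tag{6}$$

Theorem 5 classifies (6) by the type of the chain, under conditions $(Q_1)$–$(Q_3)$ below. When the set of states carrying the mappings is tight, strong convergence to a solution holds for all families exactly when $Q$ is null recurrent. The chain of (5) is positive recurrent. Attaching to it a half-line of states that only average makes (6) converge strongly to $P_{\mathcal F}u$ (Corollary 7).

Theorem 9 concerns one mapping and all methods of the form
$$y_n=u+\sum_{k=1}^nb_k\,(Ty_{n-k}-y_{n-k}),\qquad n\ge0, \tag{7}$$
where the real numbers $b_k$ may have any signs but do not depend on $n$. It characterizes the attainable rates by a series test. The rate $(\log n)^{1+\varepsilon}/n$ is attained in every normed space, by a scheme that converges strongly in Hilbert space. The rates $1/n$ and $(\log n)/n$ are impossible, even for one fixed unitary operator. A simple strongly convergent example, with residual $O(\log^2n/n)$, is
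$$y_n=\sum_{k\ge0}2^{-k-1}x_{n-2^k},\qquad x_n=Ty_n\ \ (n\ge0),\qquad x_n=u\ \ (n<0). \tag{8}$$
These schemes use unbounded memory, so we claim no computational advantage over (2). Their limit $P_{\mathcal F}u$ corresponds to the case $A=I$, $\gamma f\equiv u$ of (4).

For finite $V$, schemes of type (6) were studied by Nedić, Ozdaglar, and Parrilo [12], Fullmer and Morse [13], and Li and Feng [14]. Combettes and Pennanen [15] studied Mann iterations with memory. The recent paper [16] shows that the limit $W$ exists for all families with a common fixed point exactly when $\lambda_1\cdots\lambda_n\to0$. In our terms, this is recurrence of (5). The idea that long memory can force strong convergence goes back to the continuous-time theory of Volterra equations with one monotone operator; see Baillon and Clément [17]. For time-invariant methods with finite memory, Golowich, Pattathil, and Daskalakis [18] proved a lower bound of order $n^{-1/2}$ in the related setting of monotone games. Theorem 9 determines how far unbounded memory moves this barrier.

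Our proofs borrow the spiral of [2, 19], the estimation of Mann iterates by couplings from [4, 5], and the "meet or double the gap" coupling of Luo and Wang [20].

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Let $X_0,X_1,\dots$ be the Markov chain with matrix $Q$. The symbols $\Pr_i$ and $\mathbb E_i$ refer to $X_0=i$, and $q_k(i,j)=\Pr_i(X_k=j)$.

From now on, $A\subset V$ denotes a nonempty set of *active* states. The other states are *idle*. A family $(S_i)_{i\in V}$ of nonexpansive self-mappings of $C$ is *admissible* if $S_i=I$ for idle $i$ and $\mathcal F=\bigcap_iF(S_i)\ne\emptyset$. We use the following conditions.

$(Q_1)$ $Q$ is irreducible.

$(Q_2)$ There are a state $o$ and an idle state $o'$, possibly equal, with $q_{oo}q_{oo'}q_{o'o}>0$.

$(Q_3)$ The following undirected graph on $V$ is connected. Join $j$ and $j'$ if $q_{ij}q_{ij'}>0$ for some $i$. Also join $i$ and $j$ if $i$ is idle and $q_{ij}>0$.

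These conditions hold for (5). They also hold for every irreducible chain with positive diagonal and at least one idle state.

Put
$$\sigma_i^n=\Pr\nolimits_i(X_0,\dots,X_{n-1}\notin A),\qquad \tau_i^n=(Q\sigma^n)_i=\Pr\nolimits_i(X_1,\dots,X_n\notin A),$$
with $\sigma_i^0=\tau_i^0=1$. For the chain started at $o$, the probability that $j\in A$ is the last active state among $X_0,\dots,X_{n-1}$ equals
$$\ell_n(j)=\sum_{k=0}^{n-1}q_k(o,j)\,\tau_j^{n-1-k}. \tag{9}$$
We call $A$ *tight* if for each $\varepsilon>0$ there is a finite $E\subset A$ such that $\sum_{j\in A\setminus E}\ell_n(j)\le\varepsilon$ for all $n$. Every finite $A$ is tight.

**Lemma 1** (see [21]). *If $S:C\to C$ is nonexpansive, $z_n\rightharpoonup z$, and $z_n-Sz_n\to0$, then $Sz=z$. If all weak cluster points of $(z_n)$ lie in a nonempty set $\mathcal F$ and $\lim\|z_n-p\|$ exists and is finite for every $p\in\mathcal F$, then $(z_n)$ converges weakly to a point of $\mathcal F$.*

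**Lemma 2** (see [22]). *An irreducible recurrent chain visits every state infinitely often almost surely, and $\sum_kq_k(i,i)=\infty$. If it is positive recurrent, it has a strictly positive invariant probability $\pi$. If it is null recurrent, then $q_k(i,j)\to0$ for all $i,j$.*

**Lemma 3** (see [23]). *Let $G:C\times C\to\mathbb R$ satisfy the following conditions:*

$(A_1)$ $G(x,x)=0$;

$(A_2)$ $G(x,y)+G(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;

$(A_4)$ $G(x,\cdot)$ *is convex and lower semicontinuous.*

*For $r>0$ and $x\in H$ there is a unique $z=J_rx\in C$ with $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r$ is nonexpansive.*

**Lemma 4** (Herglotz; see [24]). *If $\Phi$ is holomorphic in the unit disc and $\operatorname{Re}\Phi>0$, there is a positive measure $\nu$ on $(-\pi,\pi]$, of mass $\operatorname{Re}\Phi(0)$, such that*
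$$\operatorname{Re}\Phi(z)=\int\frac{1-|z|^2}{|e^{is}-z|^2}\,d\nu(s).$$

## 3. The Main Results

**Theorem 5.** *Let $Q$ and $A$ satisfy $(Q_1)$–$(Q_3)$, and let $(x_i^n)$ be generated by (6).*

1. *If $Q$ is recurrent, then for every admissible family, every $u$, and all $i,j\in V$,*
$$x_i^n-x_j^n\to0,\qquad x_i^n-S_jx_i^n\to0.$$
2. *If $Q$ is null recurrent and $A$ is tight, then $x_i^n\to P_{\mathcal F}u$ for every admissible family, every $u$, and every $i$.*
3. *If $Q$ is positive recurrent, then for every admissible family and every $u$, all the sequences $(x_i^n)_n$ converge weakly to one point of $\mathcal F$. For some admissible family on $\ell^2$ and some $u$, none of them converges strongly.*
4. *If $Q$ is transient, then for some admissible family on $\mathbb R$ and some $u$, one of these sequences converges to a point outside $\mathcal F$.*

*In particular, for tight $A$, all coordinates of (6) converge strongly to a common fixed point for all admissible data if and only if $Q$ is null recurrent.*

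*Proof.* Put $\bar u=P_{\mathcal F}u$ and $R=\|u-\bar u\|$. By induction, all $x_i^n$ and $y_i^n$ lie in $C$ within distance $R$ of $\bar u$. In Steps 1–4 we translate so that $\bar u=0$.

*Step 1. A dissipation inequality.* Let $D_i^n=\sum_jq_{ij}\|x_j^n-y_i^n\|^2$. Then
$$\|x_i^{n+1}\|^2\le\|y_i^n\|^2=\sum_jq_{ij}\|x_j^n\|^2-D_i^n.$$
Iterating gives
$$\sum_{k=0}^n\sum_jq_k(i,j)D_j^{n-k}\le R^2\qquad(i\in V,\ n\ge0). \tag{10}$$

*Step 2. If $Q$ is recurrent, then $\delta_i^n:=\|x_i^{n+1}-x_i^n\|^2\to0$.* Nonexpansiveness and convexity give $\delta^{n+1}\le Q\delta^n$. Hence $(\delta_{X_k}^{n-k})_{0\le k\le n}$ is a submartingale bounded by $4R^2$. For every stopping time $\vartheta$ it follows that
$$\delta_i^n\le\mathbb E_i\big[\delta_{X_\vartheta}^{n-\vartheta};\,\vartheta\le n\big]+4R^2\Pr\nolimits_i(\vartheta>n). \tag{11}$$
Since $o'$ is idle, $x_{o'}^{m+1}=y_{o'}^m$, and so
$$x_o^{m+1}-x_o^m=(x_o^{m+1}-y_o^{m+1})+(y_o^{m+1}-x_{o'}^{m+1})+(y_{o'}^m-x_o^m).$$
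By $(Q_2)$ there is a constant $M$, depending only on $Q$, with $\delta_o^m\le M(D_o^{m+1}+q_{oo'}D_{o'}^m)$. We have $q_k(o,o)q_{oo'}\le q_{k+1}(o,o')$. Thus (10), with $n+1$ in place of $n$, yields
$$\sum_{k=0}^nq_k(o,o)\,\delta_o^{n-k}\le2MR^2. \tag{12}$$

Let $0=\vartheta_0<\vartheta_1<\cdots$ be the times at which the chain started at $o$ visits $o$. The left side of (12) equals $\sum_l\mathbb E_o[\delta_o^{n-\vartheta_l};\vartheta_l\le n]$. Averaging (11) over $\vartheta_0,\dots,\vartheta_{L-1}$, we obtain
$$\delta_o^n\le 2MR^2/L+4R^2\Pr\nolimits_o(\vartheta_L>n).$$
Let $n\to\infty$ and then $L\to\infty$. This gives $\delta_o^n\to0$. For any other $i$, apply (11) to the hitting time of $o$ and use dominated convergence.

*Step 3. Proof of assertion 1.* By Step 2 and dominated convergence, $D_i^{n+1}-D_i^n\to0$. Hence (10) gives, for every $L$,
$$\Big(\limsup_nD_i^n\Big)\sum_{k=0}^Lq_k(i,i)\le R^2.$$
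By Lemma 2, $D_i^n\to0$. So $x_j^n-y_i^n\to0$ whenever $q_{ij}>0$. If $i$ is idle, then also $y_i^n-x_i^n=x_i^{n+1}-x_i^n\to0$. Therefore $x_j^n-x_{j'}^n\to0$ along each edge of the graph in $(Q_3)$, and hence for all $j,j'$.

It follows that both $y_j^n-x_i^n$ and $S_jy_j^n-x_i^n=x_j^{n+1}-x_i^n$ tend to $0$. Thus $x_i^n-S_jx_i^n\to0$. By Lemma 1, all weak cluster points of $(x_i^n)_n$ and $(y_i^n)_n$ lie in $\mathcal F$.

*Step 4. Proof of assertion 2.* Since $P_{\mathcal F}u=0$, we have $\langle u,p\rangle\le0$ for $p\in\mathcal F$. By Step 3,
$$\limsup_m\langle u,y_j^m\rangle\le0\qquad(j\in V). \tag{13}$$
We subtract the part of the initial value that has not yet met an active state. Put $z_i^n=x_i^n-\sigma_i^nu$. Then $z^0=0$ and $y_i^n=(Qz^n)_i+\tau_i^nu$.

If $i$ is idle, then $\sigma_i^{n+1}=\tau_i^n$, so $z_i^{n+1}=(Qz^n)_i$. If $i$ is active, then $z_i^{n+1}=S_iy_i^n$, and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ applies to $y_i^n$. In both cases,
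$$\|z_i^{n+1}\|^2\le\sum_jq_{ij}\|z_j^n\|^2+2\cdot\mathbf 1_A(i)\,\tau_i^n\langle u,y_i^n\rangle.$$
Iterating, we get
$$\|z_o^n\|^2\le2\sum_{j\in A}\sum_{m=0}^{n-1}q_{n-1-m}(o,j)\,\tau_j^m\,\langle u,y_j^m\rangle. \tag{14}$$
By (9), the weights belonging to $j$ add up to $\ell_n(j)$, and $\sum_j\ell_n(j)\le1$.

Given $\varepsilon>0$, take $E$ from the definition of tightness. By (13), choose $m_0$ so that $\langle u,y_j^m\rangle\le\varepsilon$ for $j\in E$ and $m\ge m_0$. For $n>m_0$,
$$\|z_o^n\|^2\le2\varepsilon R^2+2\varepsilon+2R^2\sum_{j\in E}\sum_{m<m_0}q_{n-1-m}(o,j).$$
The last sum tends to $0$ by null recurrence, so $z_o^n\to0$. Recurrence gives $\sigma_o^n\to0$. Hence $x_o^n\to0=\bar u$, and assertion 1 extends this to all states.

*Step 5. Weak convergence in assertion 3.* For $p\in\mathcal F$, invariance of $\pi$ shows that $\sum_i\pi_i\|x_i^n-p\|^2$ is nonincreasing. By assertion 1 and dominated convergence, it differs from $\|x_o^n-p\|^2$ by a null sequence. Lemma 1 and Step 3 now give the claim.

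*Step 6. The counterexample in assertion 3.* Let $(e_j)$ be the standard basis of $\ell^2$. Starting from $w_0=e_1$, list as $w_1,w_2,\dots$ the unit vectors obtained by turning $e_j$ into $e_{j+1}$ in $2^j$ equal angular steps, for $j=1,2,\dots$. Set $c_0=w_0$ and $c_k=\langle c_{k-1},w_k\rangle w_k$. Then
$$c_k\rightharpoonup0,\qquad\|c_k\|\downarrow r:=\prod_{j\ge1}\big(\cos(\pi2^{-j-1})\big)^{2^j}>0.$$
If $w_k=\cos\theta\,e_j+\sin\theta\,e_{j+1}$ with $0<\theta\le\pi/2$, then $c_k-c_{k-1}$ is a positive multiple of $-\sin\theta\,e_j+\cos\theta\,e_{j+1}$. So the half-space
$$C_k=\{x:\langle c_k-c_{k-1},x\rangle\ge0\}$$
contains $0$ and all $c_l$ with $l\ge k$. Moreover, $P_{C_k}$ maps the segment $[c_{k-1},c_k]$ to $c_k$.

For numbers $0<\varepsilon_l\le2^{-l}$ and $1\le k\le\infty$, put
$$T_k=I-\sum_{l\le k}\varepsilon_l(I-P_{C_l}).$$
These mappings are nonexpansive and fix $0$. Fix $a\in A$. Let $\Psi_k$ be one step of (6) with $S_a=T_k$ and all other $S_i=I$. Each $\Psi_k$ is nonexpansive for $\|x\|_\pi=\sum_i\pi_i\|x_i\|$ and preserves the families with values in the unit ball. On these families,
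$$\|\Psi_kx-\Psi_\infty x\|_\pi\le\sum_{l>k}\varepsilon_l.$$

We identify a vector with the corresponding constant family. On $[c_{k-1},c_k]$ we have $T_ky=c_k+(1-\varepsilon_k)(y-c_k)$. Hence
$$(\Psi_k^nc_{k-1})_i=c_k+\mathbb E_i\big[(1-\varepsilon_k)^{\#\{l<n:\,X_l=a\}}\big](c_{k-1}-c_k)\to c_k.$$
Now choose the parameters inductively. Given $\varepsilon_1,\dots,\varepsilon_k$, take $N_k\ge1$ with $\|\Psi_k^{N_k}c_{k-1}-c_k\|_\pi\le r2^{-k-3}$. Then require that $\sum_{l>k}\varepsilon_l\le r2^{-k-3}/N_k$.

Run (6) with $S_a=T_\infty$ and $u=c_0$, and put $n_k=N_1+\dots+N_k$. We obtain
$$\|x^{n_k}-c_k\|_\pi\le\|x^{n_{k-1}}-c_{k-1}\|_\pi+r2^{-k-2},$$
so $\|x^{n_k}-c_k\|_\pi\le r/4$ for all $k$. If one coordinate converged strongly to $x$, then all would, by assertion 1. This would give $\limsup\|x-c_k\|\le r/4$. But $c_k\rightharpoonup0$ implies $\liminf\|x-c_k\|\ge r$, a contradiction.

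*Step 7. Proof of assertion 4.* Take $C=\mathbb R$, $u=1$, $S_a\equiv0$ for one $a\in A$, and $S_i=I$ otherwise. Then $\mathcal F=\{0\}$ and $x_i^n=\Pr_i(X_0,\dots,X_{n-1}\ne a)$. By transience, the limit is positive for some $i$. □

**Remark 6.** Tightness cannot be dropped from assertion 2. Let $V=\mathbb Z$, $q_{ij}=1/3$ for $|i-j|\le1$, $A=\mathbb Z\setminus\{0\}$, $C=\mathbb R$, and $u=-1$. Let each active $S_i$ be $x\mapsto|x|$ or $x\mapsto\max\{x,0\}$, with the first choice for $|i|\le2$. Then $y^1\ge0$, so $x^{n+1}=Q^nx^1$. If the two choices alternate on sufficiently fast growing blocks of values of $|i|$, then $(x_0^n)$ clusters at both $0$ and $1$.

We now apply Theorem 5 to the problem of [11].

**Corollary 7.** *Let $G$ satisfy $(A_1)$–$(A_4)$. For $0\le m\le N$, let $B_m:C\to H$ satisfy $\langle B_mx-B_my,x-y\rangle\ge l_m\|B_mx-B_my\|^2$ with $l_m>0$, and let $0<\mu_m\le2l_m$. Let $S_1,S_2,\ldots:C\to C$ be nonexpansive. Suppose that the set $\mathcal F$ of all $z\in\bigcap_kF(S_k)$ with*
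$$G(z,y)+\langle B_0z,y-z\rangle\ge0,\qquad\langle B_mz,y-z\rangle\ge0\qquad(y\in C,\ 1\le m\le N)$$
*is nonempty. List the mappings $J_{\mu_0}(I-\mu_0B_0)$, $P_C(I-\mu_mB_m)$ for $m\ge1$, and $S_k$ as $T_1,T_2,\dots$. Let $0<\lambda_k\le\bar\lambda<1$, let $x_k^0=u\in C$ for $k\in\mathbb Z$, and set*
$$x_k^{n+1}=\begin{cases}T_k\big(\lambda_{k+1}x_{k+1}^n+(1-\lambda_{k+1})x_0^n\big),&k\ge1,\\ \tfrac13(x_{-1}^n+x_0^n+x_1^n),&k=0,\\ \tfrac12(x_{k-1}^n+x_{k+1}^n),&k\le-1.\end{cases} \tag{15}$$
*Then $x_0^n\to P_{\mathcal F}u$. The point $x_0^n$ depends only on $u$ and the first $n$ mappings.*

*Proof.* Expanding the square shows that $I-\mu_mB_m$ is nonexpansive. By Lemma 3 and the characterization of $P_C$, the $T_k$ are nonexpansive and $\bigcap_kF(T_k)=\mathcal F$.

The chain satisfies $(Q_1)$–$(Q_3)$ with $A=\{1,2,\dots\}$ and $o=o'=0$. All its excursions from $0$ are almost surely finite, and those to the negative side have infinite mean length. So it is null recurrent. For $j\ge1$ we have $q_k(0,j)=0$ if $k<j$, and otherwise
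$$q_k(0,j)\le\bar\lambda^{\,j-1}q_{k-j+1}(0,1).$$
Also $\tau_j^m\le\tau_1^m/(1-\bar\lambda)$. Thus (9) gives $\ell_n(j)\le\bar\lambda^{\,j-1}/(1-\bar\lambda)$, so $A$ is tight and Theorem 5 applies. The last claim holds because the chain moves up by at most one state per step. □

For one mapping and a probability sequence $(a_k)_{k\ge1}$, consider
$$y_n=\sum_{k\ge1}a_kx_{n-k},\qquad x_n=Ty_n\ \ (n\ge0),\qquad x_n=u\ \ (n<0). \tag{16}$$

**Corollary 8.** *Let $a_1a_2>0$. For every nonexpansive $T:C\to C$ with a fixed point, the sequence $(y_n)$ in (16) converges weakly to a fixed point. It converges strongly for all $H,C,T,u$ if and only if $\sum ka_k=\infty$, and then its limit is $P_{F(T)}u$.*

*Proof.* Take the states $k\ge1$, up to the largest index with $a_k>0$ if there is one. Let $A=\{1\}$, $S_1=T$, $q_{1k}=a_k$, and $q_{k+1,k}=1$. Then $y_1^n=y_n$, and $(Q_1)$–$(Q_3)$ hold with $o=1$, $o'=2$. The return time to $1$ has law $(a_k)$. Apply Theorem 5. □

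Scheme (16) has the form (7), with $\sum b_kz^k=a(z)/(1-a(z))$ and $a(z)=\sum a_kz^k$. The next theorem shows that, on the scale of rates considered, negative coefficients bring no gain.

**Theorem 9.** *Let $\varphi:\mathbb N\to[1,\infty)$ be nondecreasing with $\varphi(n)=O(n)$. The following are equivalent.*

(a) $\sum_{n\ge1}\dfrac1{n\varphi(n)}<\infty$.

(b) *There are a probability sequence $(a_k)$ with $a_1a_2>0$ and $\sum ka_k=\infty$, and a constant $M$, with the following property. For every nonexpansive self-mapping $T$ of a convex subset of a normed space, every $p\in F(T)$, and every starting point $u$, scheme (16) satisfies*
$$\|y_n-Ty_n\|\le M\|u-p\|\,\frac{\varphi(n)}n\qquad(n\ge1).$$

(c) *There is a real sequence $(b_k)$ such that, for the bilateral shift $T$ on $\ell^2(\mathbb Z)$ and every $u$, scheme (7) satisfies $\|y_n-Ty_n\|=O(\varphi(n)/n)$.*

*Proof.* Clearly (b) implies (c). Steps 1–3 prove that (a) implies (b), and Steps 4–7 prove that (c) implies (a). We write $\lesssim$ for an inequality up to a constant factor. In Steps 1 and 2 the factor is absolute.

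*Step 1. A recursion between dyadic scales.* Let $d_0\ge d_1\ge\dots>0$ satisfy $\sum d_k2^{-k}=1$. Put $a_{2^k}=w_k:=d_k2^{-k}$, and let all other $a_l$ be $0$. Fix $n\ge1$ and define $K,d,m,s$ by
$$2^K\le n<2^{K+1},\qquad d=d_{K+1},\qquad m=\sum_{k=0}^{K+1}d_k,\qquad s=\frac{nd}m\le\frac n2.$$
We will show that
$$\|y_n-Ty_n\|\lesssim\|u-p\|\,\frac{m^2}{nd}. \tag{17}$$
We may assume that $\|u-p\|=1/2$. Then any two iterates are at distance at most $1$.

Put $\Delta_j(t)=x_t-x_{t-2^j}$ and $e_j(t)=2^{-j}\|\Delta_j(t)\|\le2^{-j}$. For $t\ge2^j$,
$$\|\Delta_j(t)\|\le\|y_t-y_{t-2^j}\|=\Big\|\sum_kw_k\Delta_j(t-2^k)\Big\|.$$
Two of these differences telescope:
$$\Delta_j(t-2^j)+\Delta_j(t-2^{j+1})=\Delta_{j+1}(t-2^j).$$
For $j\le K$, the number $\kappa_j=d2^{-j-1}$ is at most $w_{j+1}\le w_j$. Take the mass $\kappa_j$ from each of these two terms and combine them before applying the triangle inequality. This gives
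$$e_j(t)\le\sum_k\big(w_k-\kappa_j\mathbf 1_{\{j,j+1\}}(k)\big)e_j(t-2^k)+2\kappa_j\,e_{j+1}(t-2^j). \tag{18}$$
The coefficients on the right are nonnegative and add up to $1$.

*Step 2. We prove that $e_{j_0}(n)\lesssim1/s$ for every $j_0\ge0$.* This is trivial if $s<1$. Otherwise let $2^L\le s<2^{L+1}$, so that $L\le K$. The claim is again trivial for $j_0\ge L$, so let $j_0<L$.

We read (18) as a Markov chain on pairs $(j,t)$, started at $(j_0,n)$ and run until the level $j$ reaches $L$. At step $l$, draw an independent $\xi_l$ with law $(a_k)$. If $\xi_l=2^k$ with $k\in\{j,j+1\}$, move to $(j+1,t-2^j)$ with conditional probability $\kappa_j/w_k$. In all other cases move to $(j,t-\xi_l)$. Thus $t$ decreases by at most $\xi_l$, and the level rises with probability $d2^{-j}$.

Let $j^*$ be the level at the first moment when $j=L$ or $t<n/2$. This moment is a bounded stopping time, and before it $t\ge n/2\ge2^j$. So (18) gives $e_{j_0}(n)\le\mathbb E\,2^{-j^*}$.

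For $j_0\le j<L$, let $\vartheta_j$ be the step at which the level rises from $j$ to $j+1$. Put $\eta_l=\min\{\xi_l,n\}$ and $Z_j=\sum_{l\le\vartheta_j}\eta_l$. If $j^*=j$, then $Z_j>n/2$. Therefore
$$e_{j_0}(n)\le2^{-L}+\sum_{j_0\le j<L}2^{-j}\,\frac{4\,\mathbb EZ_j^2}{n^2}. \tag{19}$$
The time $\vartheta_j$ is a sum of geometric variables with success probabilities $d2^{-i}$, $j_0\le i\le j$. Hence $(\mathbb E\vartheta_j^2)^{1/2}\lesssim2^j/d$. We have $\sum_{k>K}w_k\le2d/n$, and $d_k\le m/(k+1)$ for $k\le K+1$. Consequently
$$\mathbb E\eta_1\le2m,\qquad\mathbb E\eta_1^2\le\sum_{k\le K}d_k2^k+2nd\lesssim\frac{nm}{K+1}.$$
Wald's identity $\mathbb E(Z_j-\vartheta_j\mathbb E\eta_1)^2=\operatorname{Var}(\eta_1)\,\mathbb E\vartheta_j$ now yields
$$\frac{\mathbb EZ_j^2}{n^2}\lesssim\frac{2^j}{(K+1)s}+\frac{4^j}{s^2}.$$
Substituting in (19) proves the claim. Finally,
$$\|y_n-Ty_n\|\le\sum_kw_k\|\Delta_k(n)\|\le\sum_{k\le K}d_ke_k(n)+\frac{2d}n\lesssim\frac{m^2}{nd},$$
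which is (17). The choice $d_k\equiv1/2$ gives the rate stated for (8).

*Step 3. The choice of weights.* By (a), the nonincreasing sequence $\varepsilon_l=1/\varphi(2^l)$ is summable. For $t\ge0$ let
$$\theta(t)=\sum_{l\ge0}(\varepsilon_l-\varepsilon_{l+1})\frac{(l+1)^2}{l+1+t},\qquad g=\frac1\theta.$$
Then $\theta(0)=\sum\varepsilon_l<\infty$, and $\theta$ decreases strictly to $0$. The Cauchy–Schwarz inequality gives $2\theta'^2\le\theta\theta''$. So $g$ is concave and increases to $\infty$.

Set $d_k=c\,(g(k+1)-g(k))$, with $c$ chosen so that $\sum d_k2^{-k}=1$. This sequence is positive and nonincreasing, and $\sum ka_k=\sum d_k=\infty$. In the notation of Step 1,
$$m\le c\,g(K+2),\qquad d\ge c\,g'(K+2)=c\,g(K+2)^2\,|\theta'(K+2)|.$$
Keeping only the terms with $l\ge K$ shows that $|\theta'(K+2)|\ge\varepsilon_K/9$. Thus $m^2/d\le9c\,\varphi(n)$, and (17) gives (b).

*Step 4. A function with positive real part.* Assume (c). From now on, constants may depend on $(b_k)$ and $\varphi$. For linear $T$, scheme (7) has the form $y_n=f_n(T)u$ with real polynomials $f_n$. For the shift, the norm of $(I-T)f_n(T)$ is the maximum of $|(1-\zeta)f_n(\zeta)|$ on the unit circle. The uniform boundedness principle and the maximum principle give
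$$|(1-\zeta)f_n(\zeta)|\lesssim\varphi(n)/n\qquad(|\zeta|\le1,\ n\ge1). \tag{20}$$
Let $\Phi(z)=\frac12+\sum b_kz^k$ and $\omega=\frac1{1-\zeta}-\frac12$. As $\zeta\ne1$ ranges over the closed disc, $\omega$ ranges over the closed right half-plane. By (7), as formal power series,
$$R_\omega(z):=\sum_{n\ge0}(1-\zeta)f_n(\zeta)z^n=\frac1{(1-z)(\Phi(z)+\omega)}. \tag{21}$$
By (20), every $R_\omega$ is holomorphic in the unit disc. Hence $\Phi$ is meromorphic there and omits the closed left half-plane. It therefore has no poles, and $\operatorname{Re}\Phi>0$. Let $\nu$ be the measure of Lemma 4, which has mass $1/2$.

We will show that a small residual forces $\nu$ to carry mass at many scales. The finiteness of $\nu$ will then give (a).

*Step 5. Estimates at one scale.* For $j\ge1$ put
$$\rho=\rho_j=8^{-j},\qquad v_j=\nu([-\rho,\rho]),\qquad M_j=\int\frac{\rho^2}{\rho^2+s^2}\,d\nu(s).$$
Then $M_j>0$ and $v_j/2\le M_j\le1/2$. At a point $(1-\eta)e^{it}$ with $0<\eta\le1/2$ and $|t|\le1$, the kernel in Lemma 4 is comparable to $\eta/(\eta^2+(s-t)^2)$. In particular, $\rho\,\Phi(1-\rho)$ is comparable to $M_j$.

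Let $z_{\beta,t}=(1-\beta\rho)e^{it}$, where $0<\beta\le1$ and $\rho/4\le t\le\rho/2$. Then $|1-z_{\beta,t}|$ is comparable to $\rho$, and
$$\rho\operatorname{Re}\Phi(z_{\beta,t})\gtrsim\beta M_j, \tag{22}$$
$$\frac4\rho\int_{\rho/4}^{\rho/2}\rho\operatorname{Re}\Phi(z_{\beta,t})\,dt\lesssim(v_j-v_{j+1})+\beta M_j. \tag{23}$$
For (22), use $(\beta\rho)^2+(s-t)^2\lesssim\rho^2+s^2$. For (23), integrate the kernel in $t$ when $\rho/8<|s|\le\rho$, and use $(s-t)^2\gtrsim\rho^2+s^2$ for all other $s$.

*Step 6. The rate forces mass at each scale.* Let $J$ be a large integer, $N=8^{8J}$, and $\Lambda=\varphi(N)$. Suppose that $\Lambda\le J^2$. If $\eta=1-|z|\ge8^{-4J}$, then $N\eta\ge1/\eta$, and (20) gives
$$|R_\omega'(z)|\lesssim\frac\Lambda\eta+\sum_{n>N}n(1-\eta)^{n-1}\le\frac\Lambda\eta+e^{-N\eta}\frac{1+N\eta}{\eta^2}\lesssim\frac\Lambda\eta.$$
So, for $z'$ and $z$ on the same radius with $|z'|\le|z|\le1-8^{-4J}$, and uniformly in $\omega$,
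$$|R_\omega(z)-R_\omega(z')|\lesssim\Lambda\log\frac{1-|z'|}{1-|z|}. \tag{24}$$

First take $\omega=0$, $z'=0$, and $z=1-\rho_{4J}$. Since $R_0(0)=2$, we get $1/M_{4J}\lesssim\Lambda J\le J^3$. Also $M_{4J}\le v_{2J}+8^{-4J}$. Hence, for large $J$,
$$v_{2J}\gtrsim J^{-3}. \tag{25}$$

Next let $J\le j<2J$, and set $h=\min\{M_j,1/\Lambda\}$ and $\beta=h/M_j\in[J^{-2},1]$. Let $\gamma\in(0,1)$ be a constant to be fixed below. For $t\in[\rho_j/4,\rho_j/2]$ take
$$z=z_{\gamma\beta,t},\qquad z'=z_{\beta,t},\qquad\omega=-i\operatorname{Im}\Phi(z).$$
For large $J$ we have $\gamma\beta\rho_j\ge8^{-4J}$, so (24) applies. By (21) and (22), $|R_\omega(z')|\lesssim1/h$. Therefore
$$\frac1{\rho_j\operatorname{Re}\Phi(z)}\lesssim|R_\omega(z)|\lesssim\frac1h+\Lambda\log\frac1\gamma\le\frac{\log(e/\gamma)}h.$$
Take reciprocals, average over $t$, and apply (23) with $\gamma\beta$ in place of $\beta$. This gives
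$$\frac h{\log(e/\gamma)}\lesssim(v_j-v_{j+1})+\gamma h,$$
with a constant independent of $\gamma$, $j$, and $J$. Since $\gamma\log(e/\gamma)\to0$ as $\gamma\to0$, we can fix $\gamma$ so that the last term is absorbed. Thus there is $c\in(0,1)$ such that, for all large $J$ with $\Lambda\le J^2$,
$$v_j-v_{j+1}\ge c\min\{v_j,1/\Lambda\}\qquad(J\le j<2J). \tag{26}$$

*Step 7. Summation.* If $v_j<1/\Lambda$, then (26) gives $v_{j+1}\le(1-c)v_j$. By (25), this happens for at most $O(\log J)$ indices in $[J,2J)$. Each remaining index contributes at least $c/\Lambda$, so $v_J-v_{2J}\gtrsim J/\Lambda$.

If instead $\Lambda>J^2$, then $J/\Lambda<1/J$. In either case, for all large $J$,
$$\sum_{8^{8J}\le n<8^{16J}}\frac1{n\varphi(n)}\lesssim\frac J{\varphi(8^{8J})}\lesssim v_J-v_{2J}+\frac1J.$$
Summing over $J=2^i$ proves (a). □
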